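# Online Cube Packing with Predictions: Consistency 2 + ε in Every Dimension, and Constant Robustness When Cubes May Move Inside Their Bins

Claude

*Autonomous unpublished manuscript*

## Abstract

In online cube packing, axis-parallel $d$-dimensional cubes arrive one at a time and must be packed into as few unit cubes as possible. For large $d$, the best published asymptotic competitive ratio is $O(d/\log d)$. We show that predictions remove the dependence on the dimension. Given the number of items in each of finitely many size classes, fixed in advance, a deterministic algorithm has consistency $2+\varepsilon$ for every $d$. The constant 2 is optimal as $d$ grows: no algorithm with a sublinear number of advice bits has a ratio below $2-3\cdot2^{-d/2}$.

We also consider the version in which a cube may be moved inside its bin but may never change bins. There we give an algorithm that uses no predictions and whose competitive ratio is an absolute constant. In that version, consistency $2+\varepsilon$ can be combined with robustness $O(1/\varepsilon)$, uniformly in $d$. All ratios are asymptotic, with additive terms that depend on $d$ and $\varepsilon$, and running time is not restricted.

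## 1 Introduction

An instance of the *cube packing problem* is a sequence $\sigma$ of $n$ cubes in $\mathbb R^d$, called items. The *size* of an item is its sidelength, which lies in $(0,1]$. Items must be placed in unit cube bins, parallel to the axes and with pairwise disjoint interiors. We write $\mathrm{Opt}(\sigma)$ for the least number of bins needed. The cases $d=1$ and $d=2$ are bin packing and square packing. For each fixed $d$, the offline problem has an asymptotic approximation scheme [5].

In the online problem, each item receives its bin before the next item is seen, and it stays in that bin. We distinguish two versions.

- With **fixed positions**, the position of the item is also final. This is the usual definition [12, 13].
- With **movable items**, the contents of a bin may be rearranged. The problem statement in [10] requires only that the choice of bin be final, although the algorithm given there never moves an item.

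An algorithm is $\rho$-competitive if it uses at most $\rho\cdot\mathrm{Opt}(\sigma)+c$ non-empty bins, where $c$ does not depend on $\sigma$. For squares, the optimal ratio is between 1.75 [4] and 2.0885 [12], and for $d=3$ it is at most 2.5735 [12]. For large $d$, Epstein and van Stee [13] obtained the ratio $O(d/\log d)$. Kohayakawa, Miyazawa and Wakabayashi [17] showed that this order is optimal among bounded-space algorithms. We know of no better published bound for movable items. Ratios close to 1 are possible if items may migrate between bins [11], which neither of our versions allows.

In the prediction setting [18], the algorithm first receives information about $\sigma$ that may be wrong. Its *consistency* is its competitive ratio when the information is correct, and its *robustness* is its ratio when the information is arbitrary. Information that is always correct is called *advice*. Bin packing has been studied with advice [9] and, for a finite set of possible sizes, with predicted item frequencies [2].

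For squares, Kamali and López-Ortiz [14] obtained the ratio 1.84 with $O(\log n)$ bits of advice. Durocher, Kamali and Zamani Nezhad [10] used the predicted frequencies of five size classes to obtain consistency $1.77\overline9$ and robustness 5.89. They suggested $d$-dimensional cubes as a next step.

Their analysis compares a short list of bin layouts with the optimum. In high dimension, a bin can hold a constant fraction of its full capacity of each of $\Omega(d/\log d)$ sizes at once [17], and no usable description of the best layouts is known. A frequency prediction also hides the exact sizes, and an arbitrarily small increase in size can ruin a layout. It is therefore not clear that any bound independent of $d$ should exist.

### 1.1 Contribution

We design an algorithm named Round-and-Reserve (Rar), and a prediction-free algorithm named Split-and-Overlay (Sao). For all $d\ge1$ and $\varepsilon\in(0,1]$, we prove the following.

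- Rar has consistency at most $2+\varepsilon$, even with fixed positions (Theorem 6). Its prediction is a frequency vector over $2^{\tilde O(d/\varepsilon^2)}$ size classes that depend only on $d$ and $\varepsilon$. The vector can be replaced by $\tilde O(d^2/\varepsilon^4)+O(\log\log n)$ bits. Here $\tilde O$ hides powers of $\log(2d/\varepsilon)$.
- Every algorithm with $o(n)$ bits of advice has ratio at least $2-3\cdot2^{-d/2}$, even with randomization and movable items (Theorem 7). Hence, in both versions, **the optimal consistency for predictions of sublinear size tends to exactly 2** as $d\to\infty$.
- With movable items, Sao is **$O(1)$-competitive, with a constant independent of $d$** (Theorem 12).
- With movable items, Rar has robustness $O(1/\varepsilon)$, again independent of $d$. With fixed positions, we prove only robustness $O(d/(\varepsilon\log d))$, for $d\ge2$ (Theorem 13).

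These results concern higher dimensions. For $d=2$, the bounds of [10] are better than ours. Both algorithms use exhaustive search, and we do not optimize constants.

Both rest on one fact (Lemma 1): sizes can be rounded up to a finite set, chosen before the input is known, at an asymptotic loss of a factor $2+\varepsilon$ in any dimension. Bansal and Khan [6] call such rounding *input-agnostic*. Our proof uses almost no geometry. It adapts the argument of Alon, Brightwell, Kierstead, Kostochka and Winkler [1] for dominating sets in majority tournaments.

## 2 Round and Reserve (RAR) Algorithm

Rar has two components, which use separate bins. The first, Follow, trusts the prediction. It uses placeholders for large items and containers for tiny ones, as in [10, 14]. The second, Safe, is any deterministic online algorithm that ignores the prediction.

**Notation.** Logarithms are binary. The letter $c$ denotes quantities that depend only on $d$ and the accuracy parameters, and its value may change between occurrences. For a multiset $X$ of items, $\mathrm{vol}(X)$ is its total volume, and $N_X(t)$ is the number of its items of size at least $t>0$.

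If $N_X\le N_Z$ everywhere, the items of $X$ can take the places of distinct items of $Z$, so $\mathrm{Opt}(X)\le\mathrm{Opt}(Z)$. For a finite set $T\ni1$, the multiset $X^T$ is obtained by rounding every size up to the nearest element of $T$.

We need two lemmas. The first is proved in Section 3.

**Lemma 1** *Let $0<\delta\le1/2$, and let $q\ge14$ be an integer. There is a set $T_0\subset(\delta,1]$ with $1\in T_0$ and*
$$\log|T_0|\le12\,q\,d\,\log q\,\log(1/\delta)$$
*such that, for every finite $T$ with $T_0\subseteq T\subset(\delta,1]$ and every multiset $X$ of items larger than $\delta$,*
$$\mathrm{Opt}(X^T)\le(2+14/q)\,\mathrm{Opt}(X)+c .$$

**Lemma 2** [13] *For every integer $M\ge2$, items of size at most $1/M$ can be packed online, with fixed positions, so that all but at most $M$ bins have occupied volume at least $(M^d-1)/(M+1)^d$.*

**Item Classification.** Put
$$q=\lceil25/\varepsilon\rceil,\qquad M=16d,\qquad \delta_a=M^{-2a-1}\ \ (0\le a\le q),\qquad\delta=\delta_q .$$
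Let $T$ consist of the set $T_0$ of Lemma 1, the numbers $\delta_0,\dots,\delta_{q-1}$, and the powers of $M/(M+1)$ in $(\delta,1]$. Then $\log|T|=O(dq^2\log q\log 2d)$. Rounding an item larger than $\delta$ multiplies its volume by at most $(1+1/M)^d\le e^{1/16}$.

For $t\in T$, *class* $t$ consists of the items larger than $\delta$ that are rounded to $t$. The prediction gives the number of items in each class. Nothing is predicted about items of size at most $\delta$.

**Preprocessing.** A *plan* is a pair $(a,P)$, where $0\le a<q$ and $P$ is a multiset of sizes from $T\cap(\delta_a,1]$. It divides the items into three kinds.

| Kind | Size | Destination |
|---|---|---|
| large | $(\delta_a,1]$ | a placeholder |
| medium | $(\delta_{a+1},\delta_a]$ | a bin for medium items only |
| tiny | $(0,\delta_{a+1}]$ | a container |

Given a frequency vector, Follow chooses the index $a$ for which the predicted rounded volume of the medium items is least. This way of separating large items from tiny ones is standard [5]. It takes $P$ to be the predicted multiset of rounded large items.

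Follow packs $P$ optimally. The cubes of this packing are the *placeholders*, and its bins are *reserved*. A reserved bin costs nothing until it receives an item. Each reserved bin is divided into a grid of cells of side $\gamma=\delta_a/M$. A cell whose interior meets no placeholder is a *container*.

**Online Packing.** Follow treats the three kinds as follows.

- A large item takes the smallest unused placeholder that can hold it. If there is none, it takes a new bin.
- Medium items are packed by Lemma 2.
- Tiny items have size at most $\gamma/M$. They are packed by Lemma 2, scaled so that containers play the role of bins. Whenever no unused container is left, an *extra* bin is opened and divided entirely into containers.

Let $|\mathrm{Follow}|$ and $|\mathrm{Safe}|$ be the current numbers of non-empty bins of the two components. Rar gives the next item to Safe if $q\,|\mathrm{Safe}|<|\mathrm{Follow}|$, and to Follow otherwise. This is the familiar device of combining two online algorithms by balancing their costs. An item raises a cost by at most one, so at all times
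$$|\mathrm{Safe}|\le|\mathrm{Follow}|/q+1,\qquad|\mathrm{Follow}|\le q\,|\mathrm{Safe}|+1.\tag{1}$$
Follow never moves an item, so Rar uses fixed positions whenever Safe does.

## 3 Consistency Analysis

**Overview.** We first prove Lemma 1. We then show that a correct prediction gives a good plan, and bound the cost of Follow in two cases. Finally, we prove the lower bound.

**Rounding.** The next lemma finds a small subset of a compact set which, after randomization, matches any point of the set in each coordinate almost half of the time. The combination of minimax and sampling in its proof comes from [1].

**Lemma 3** *Let $V\subset\mathbb R^m$ be non-empty and compact, and let $q\ge14$ be an integer. There is a set $Y\subseteq V$ with $|Y|\le q^{5m}$ such that, for every $x\in V$, some distribution $\mu_x$ on $Y$ satisfies*
$$\Pr_{y\sim\mu_x}[y_i\ge x_i]\ge\frac12-\frac2q\qquad(i=1,\dots,m).$$

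**Proof.** For a probability vector $w\in\mathbb R^m$, define
$$A_w(y,x)=\sum_{i:\,y_i\ge x_i}w_i .$$
Then $A_w(y,x)+A_w(x,y)\ge1$. So $\mathbb E\,A_w(y,x)\ge1/2$ whenever $x$ and $y$ are independent and identically distributed. By the minimax theorem, every finite non-empty $F\subseteq V$ carries a distribution $\mu$ with
$$\mathbb E_{y\sim\mu}A_w(y,x)\ge1/2\tag{2}$$
for all $x\in F$.

For fixed $x$, the sets $\{y:y_i\ge x_i\}$ are closed. Hence the Borel probability measures on $V$ that satisfy (2) form a weakly closed set. The space of all such measures is weakly compact, so one measure $\mu$ satisfies (2) for all $x\in V$.

Draw $q^2m$ independent points from $\mu$. The Dvoretzky–Kiefer–Wolfowitz inequality [19] says that the empirical distribution function of $h$ independent real samples is somewhere more than $\eta$ from the true one with probability at most $2e^{-2h\eta^2}$. Take $\eta=1/q$ and apply it to each coordinate. Since $2me^{-2m}<1$, some sample $Y_w$ estimates all the probabilities $\mu(y_i\ge t)$ to within $1/q$. For each $x\in V$, some $y\in Y_w$ then has $A_w(y,x)\ge1/2-1/q$.

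Let $Y$ be the union of the sets $Y_w$ over all probability vectors whose entries are multiples of $1/(qm)$. There are at most $\binom{qm+m}{m}\le(e(q+1))^m\le q^{2m}$ such vectors, so $|Y|\le q^{5m}$.

Every probability vector is within $\ell_1$-distance $1/q$ of one of them. Thus, for every $x$ and every $w$, some $y\in Y$ has $A_w(y,x)\ge1/2-2/q$. Fix $x$ and apply the minimax theorem to the game in which one player picks $y\in Y$, the other picks $i$, and the first wins if $y_i\ge x_i$. This gives $\mu_x$. □

**Proof of Lemma 1.** A bin holds at most $\nu=\lfloor\delta^{-d}\rfloor$ items larger than $\delta$. Call $x\in[0,1]^\nu$ a *configuration* if $x_1\ge\dots\ge x_\nu$ and cubes of these sizes fit in one bin. Zero entries stand for absent items. A limit of packings is a packing, so the set of configurations is compact.

As in geometric grouping [15], we keep track of only a few ranks. Let $R$ be the set of integers $\lceil(1+1/q)^j\rceil\le\nu$ with $j\ge0$. Then
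$$m=|R|\le1+q\log\nu\le2qd\log(1/\delta).$$
For every integer $i\in[1,\nu]$, there is $r\in R$ with $r\le i\le(1+1/q)r$.

Apply Lemma 3 to the projection of the configurations onto the coordinates in $R$. Extend each point of the resulting set $Y$ to a configuration. Define
$$T_0=\{1\}\cup\{y_r:\ y\in Y,\ r\in R,\ y_r>\delta\}.$$
Then $|T_0|\le q^{6m}$, which gives the stated bound.

Let $x$ be the configuration of a bin in an optimal packing of $X$. Fix $t>0$ with $i=N_{x^T}(t)\ge1$, and choose $r\in R$ as above. Since $r\le i$, the size $x_r$ exceeds $\delta$ and is rounded to at least $t$.

Suppose that $y\in Y$ has $y_r\ge x_r$. Then $y_r\in T$, so $y_r$ is at least the rounded value of $x_r$. It follows that $N_y(t)\ge r$. Consequently,
$$\mathbb E_{y\sim\mu_x}N_y(t)\ \ge\ \frac{1/2-2/q}{1+1/q}\,N_{x^T}(t)\ \ge\ \frac{N_{x^T}(t)}{2+14/q}.$$
Summing over the bins gives numbers $\lambda_y\ge0$ with
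$$\sum_y\lambda_y=(2+14/q)\,\mathrm{Opt}(X),\qquad\sum_y\lambda_yN_y\ge N_{X^T}.$$
So $X^T$ fits in a packing with $\lceil\lambda_y\rceil$ bins of each configuration $y\in Y$. The ceilings add at most $|Y|$ bins. □

A qualitative form of Lemma 1 also follows from a theorem of Bárány and Lehel [7]: a compact subset of $\mathbb R^\nu$ is covered by the axis-parallel boxes spanned by pairs from a bounded number of its points. That route needs far more classes. We use the bound on $|T_0|$ in Lemmas 4 and 8.

**Valid plans.** For a plan $(a,P)$, let $L$ be the multiset of rounded large items of $\sigma$. The plan is *valid* for $\sigma$ if the medium items have total volume at most $2\,\mathrm{Opt}(\sigma)/q$ and
$$N_L\le N_P\le(1+1/q)N_L+\mathrm{Opt}(\sigma)/q.\tag{3}$$

**Lemma 4** *The plan obtained from the correct frequency vector is valid. Moreover, every input has a valid plan that can be encoded in $O(d^2q^4\log q\log^2 2d)+O(\log\log n)$ bits.*

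**Proof.** The $q$ possible ranges for medium items are disjoint, and rounding keeps each item in its range. The total rounded volume is at most $e^{1/16}\mathrm{vol}(\sigma)\le2\,\mathrm{Opt}(\sigma)$. So the chosen index $a$ meets the volume condition. Since $P=L$, (3) holds too.

For the second claim, keep $a$. Let $u$ be the largest power of two that is at most $\max\{1,\mathrm{Opt}(\sigma)/q\}$. Define $N_P$ by rounding each value of $N_L$ up to the set
$$\{0\}\cup\{\lfloor u(1+1/q)^j\rfloor:j\ge0\}.$$
Values above $u$ grow by a factor of at most $1+1/q$. Other values grow by at most $u-1\le\mathrm{Opt}(\sigma)/q$. Hence (3) holds.

We have $N_L\le\delta^{-d}\mathrm{Opt}(\sigma)\le2q\delta^{-d}u$, so only the first $O(dq^2\log2d)$ values of $j$ are needed. Record $a$ and $\log u$. For each such $j$, record the largest $t\in T$, if there is one, with $N_P(t)\ge\lfloor u(1+1/q)^j\rfloor$. This determines $P$. Each $t$ takes $O(\log|T|)$ bits, and $\log u$ takes $O(\log\log n)$ bits. □

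**Lemma 5** *If the plan is valid for $\sigma$, then Follow uses at most $(2+21/q)\,\mathrm{Opt}(\sigma)+c$ bins on every subsequence of $\sigma$.*

**Proof.** We first show that every large item finds a placeholder. Let $U$ be the unused placeholders, and let $L'$ be the rounded large items that Follow has yet to receive. Initially $N_U\ge N_{L'}$ by (3). Suppose that an item of class $t_0$ takes a placeholder of size $t_1\ge t_0$. The inequality can be endangered only for $t_0<t\le t_1$. For such $t$, the minimality of $t_1$ gives, before the step,
$$N_U(t)=N_U(t_0)\ge N_{L'}(t_0)\ge N_{L'}(t)+1 .$$
So the inequality is preserved.

For $M=16d$, the density in Lemma 2 is at least $1-(d+1)/(M+1)\ge7/8$. The medium items therefore use at most $3\,\mathrm{Opt}(\sigma)/q+M$ bins. It remains to bound the number $B$ of reserved and extra bins.

*Case I: No extra bin is opened.* Here $B=\mathrm{Opt}(P)$. Give separate bins to the $\lceil\mathrm{Opt}(\sigma)/q\rceil$ largest placeholders, or to all of them if there are fewer. By (3), the remaining multiset $P'$ has $N_{P'}\le(1+1/q)N_L$.

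Take an optimal packing of $L$. If a configuration occurs $\lambda$ times in it, use $\lceil(1+1/q)\lambda\rceil$ copies of that configuration. These bins can hold $P'$, and there are at most $c$ different configurations with sizes in $T$. By Lemma 1,
$$B\le\big((1+1/q)(2+14/q)+1/q\big)\mathrm{Opt}(\sigma)+c\le(2+18/q)\,\mathrm{Opt}(\sigma)+c .$$

*Case II: An extra bin is opened.* Now every container outside the last extra bin is used. Let $v_1$ and $v_2$ be the volumes of the large and tiny items of $\sigma$. Integrating (3) against $d\,t^{d-1}\,dt$ over $(0,1]$ gives
$$\mathrm{vol}(P)\le(1+1/q)e^{1/16}v_1+\mathrm{Opt}(\sigma)/q .$$
The cells that meet a placeholder of size $s$ have total volume at most $(s+2\gamma)^d\le e^{1/8}s^d$. So the cells that are not containers have total volume at most $2v_1+2\,\mathrm{Opt}(\sigma)/q$. By Lemma 2, the used containers have total volume at most $2v_2+M\gamma^d\le2v_2+1$. Since $v_1+v_2\le\mathrm{Opt}(\sigma)$, we get $B\le(2+2/q)\,\mathrm{Opt}(\sigma)+2$. □

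**Wrapping up.**

**Theorem 6** *For all $d\ge1$ and $\varepsilon\in(0,1]$, and for any choice of Safe, Rar has consistency at most $2+\varepsilon$. This remains true if the frequency vector is replaced by a prediction of $\tilde O(d^2/\varepsilon^4)+O(\log\log n)$ bits.*

**Proof.** By Lemma 4, a correct prediction of either form gives a valid plan. (A string that encodes no plan is read as the plan $(0,\emptyset)$.) By (1) and Lemma 5, the ratio is at most $(1+1/q)(2+21/q)\le2+25/q\le2+\varepsilon$. □

**A matching lower bound.** The input below hides a threshold by binary search. Boyar et al. [9] used this device for advice lower bounds. Balogh et al. [4] used it to make bins useless for later large squares. In high dimension, a small random fraction of the items is enough to do this.

**Theorem 7** *For every $d$, any algorithm that reads $o(n)$ bits of advice has competitive ratio at least $2-3\cdot2^{-d/2}$. This holds for randomized algorithms and with movable items.*

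**Proof.** Put $D=2^d$ and $z=\sqrt D$. Label each of $m$ items independently as *high* with probability $1/z$, and as *low* otherwise. Start with the interval $(1/3,1/2)$. The size of each item is the midpoint of the current interval. After a high item, keep the lower half of the interval, and after a low item, keep the upper half. Thus the size of an item depends only on earlier labels.

Let $\theta$ be the midpoint of the final interval. Low items are smaller than $\theta$, and high items are larger. The input ends with $\lceil m/D\rceil$ *big* items of size $1-\theta$, so $n\le2m$.

With probability $1-o(1)$, there are $(1/z+o(1))m\ge m/D$ high items. A bin can hold a big item in one corner and low items in the other $D-1$ corners, and this accommodates all the low items. The high items are packed $D$ to a bin. Hence
$$\mathrm{Opt}(\sigma)\le(1+1/z+o(1))\,m/D.\tag{4}$$

Fix the random bits and the advice string of the algorithm. Call a bin *spoiled* once it holds a high item, and let $b$ be the final number of spoiled bins. A big item cannot share a bin with a high item or with another big item. So the algorithm uses at least $m/D+b$ bins.

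Call one of the first $m$ items *exposed* if it enters a bin, possibly empty, that is not yet spoiled. Exactly $b$ exposed items are high. A bin holds at most $D$ items larger than $1/3$, so at most $(D-1)b$ of the first $m$ items are not exposed.

Put $\beta=1/(D+z)$. If $b\le\beta m$, then at least $(z+1)\beta m$ items are exposed, and at most $\beta m$ of the first $\lceil(z+1)\beta m\rceil$ exposed items are high. Whether an item is exposed depends only on earlier labels. The labels of successive exposed items, continued by fresh coin flips if necessary, are therefore independent, and each is high with probability $1/z$. Since $(z+1)/z>1$, the Chernoff bound gives $\Pr[b\le\beta m]\le e^{-\Omega(m)}$ for fixed $d$.

There are only $2^{o(m)}$ advice strings. So, with probability $1-o(1)$, we have $b>\beta m$ for all of them. By averaging, some input satisfies (4) and forces expected cost at least $(1/D+\beta-o(1))m$. The ratio is therefore at least
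$$\frac{1+D\beta}{1+1/z}=\frac{z(2z+1)}{(z+1)^2}\ge2-\frac3z.\qquad\square$$

## 4 Robustness Analysis

By (1), the robustness of Rar is governed by Safe. In this section, we construct the algorithm Sao for movable items.

**Overview.** Sao divides the items into groups and splits each group evenly into *piles*. Each pile is essentially dominated by a small fraction of the average bin of an optimal packing. We show that such a pile nearly fits in half a bin, by assembling random pieces of the optimal bins.

The number of groups grows with $d$, so piles must also share bins. We give each group an interval of scales. Piles with disjoint intervals can be laid over one another with almost no collisions. Groups whose intervals share a point compete for space in the optimal packing as well. Assigning piles to bins thus becomes online interval coloring.

**Groups.** An item of size $s\in(\frac1{k+1},\frac1k]$ has *order* $k$, *weight* $k^{-d}$, and *slack* $1-ks$. We repeatedly use the following standard fact.

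> (G) In a bin, every item larger than $1/(k+1)$ has a point of the grid $\frac1{k+1}\{1,\dots,k\}^d$ in its interior. In particular, a bin holds at most $k^d$ such items.

Define $K_0=2^{12}$ and $K_{j+1}=2^{K_j/64}$. Then $K_{j+1}\ge K_j^4$. Also $K_{j+2}>K_j!$, because $\log(K_j!)\le K_j^2<K_{j+1}/64$.

Items of order $k\le K_0$ are packed $k^d$ to a bin, separately for each $k$. By (G), this uses at most $K_0\,\mathrm{Opt}(\sigma)$ bins. Items of order above $\max\{d,K_0\}$ are packed by Lemma 2 with $M=\max\{d,K_0\}$. The density is at least $1/3$, so they use at most $3\,\mathrm{Opt}(\sigma)+c$ bins.

The remaining items have $K_0<k\le d$, so assume that $d>K_0$. Apply Lemma 1 with $q=14$ and $\delta=1/(d+1)$, and put $S=T_0\cup\{1/k:k\le d\}$. Then $\log|S|\le d^3$. Round the remaining items up to $S$, which preserves their orders. The rounded sequence $\sigma'$ satisfies
$$\mathrm{Opt}(\sigma')\le3\,\mathrm{Opt}(\sigma)+c.\tag{5}$$
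From now on, items and their slacks are those of $\sigma'$.

The *level* of an order $k$ is the integer $j\ge0$ with $K_j<k\le K_{j+1}$. Let $J$ be three more than the level of $d$. The *reach* of an item of level $j$ and slack $g$ is the least $\ell\in[j+3,J]$ such that $g\ge1/K_\ell$ or $\ell=J$. Items of level $j$ and reach $\ell$ form a *group*, whose *interval* is $[j,\ell]$.

**Piles.** The next lemma uses a standard exponential potential.

**Lemma 8** *Let $B$ be a positive multiple of $|S|$. A sequence $\tau$ with sizes in $S$ can be distributed online and deterministically among $64B$ piles so that, at all times, every pile $X$ satisfies*
$$N_X\le\frac{N_\tau}{32B}+2^d.\tag{6}$$

**Proof.** Put $Q=|S|$, and divide the piles into blocks of $Q$ piles. Send the items of each size to the blocks in cyclic order. The multiset $Z$ sent to a block satisfies $N_Z\le QN_\tau/(64B)+Q$.

Within the block, consider
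$$\Phi=\sum_{\text{piles }X}\ \sum_{t\in S}2^{N_X(t)}(1+1/Q)^{-N_Z(t)} .$$
Initially $\Phi=Q^2$. Putting a new item in a uniformly random pile leaves the expected value of $\Phi$ unchanged. So we can choose a pile for which $\Phi$ does not increase. Every term then stays at most $Q^2$, which gives
$$N_X\le2\log Q+\frac{2N_Z}{Q}\le\frac{N_\tau}{32B}+2\log Q+2 .$$
Finally, $2\log Q+2\le2d^3+2\le2^d$. □

**Online Packing.** Sao processes each group in phases. Even splitting with a growing estimate of the optimum is also used for vector packing in [3].

1. When an item of the group arrives, find the least number $B=|S|2^i$, $i\ge0$, such that all items of the group so far fit in $B$ bins.
2. If this is the first item or $B$ has changed, start a new phase with $64B$ new piles. Earlier piles receive no more items.
3. Give each new pile the interval of its group, and color it with the algorithm of Kierstead and Trotter [16]. One run of that algorithm serves all groups. Each color is a bin.
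4. Choose a pile of the current phase by Lemma 8, and put the item in the bin of that pile.

The Kierstead–Trotter algorithm colors intervals online so that intersecting intervals receive different colors. If no point lies in more than $\omega\ge1$ intervals, it uses at most $3\omega-2$ colors.

Every pile satisfies (6), where $\tau$ is the sequence of its phase and $\mathrm{Opt}(\tau)\le B$. The next two lemmas show that the contents of every bin can always be arranged to fit.

**Lemma 9** *Let $\tau$ and $X$ be multisets of items of level $j$ that satisfy $\mathrm{Opt}(\tau)\le B$ and (6). After deleting items of total weight at most $1/K_{j+1}$, the multiset $X$ fits in the half-bin $H=[0,\frac12]\times[0,1]^{d-1}$.*

**Proof.** Put $K=K_j$ and $r=K/4$. If $X$ is non-empty, then $r<d$. Divide $H$ into $2^{r-1}$ translates of the box $W=[0,\frac12]^r\times[0,1]^{d-r}$. Fix a packing of $\tau$ in $B$ bins.

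Fill the translates independently, as follows. Choose one of the $B$ bins uniformly at random. Shift its contents modulo 1 by a uniformly random vector in the first $r$ coordinates. Copy into the translate the cubes that now lie wholly in $W$. The result is a packing of a random multiset $Z$ in $H$.

A given cube of size $s\le1/K$ is copied into a given translate with probability
$$\frac{(1/2-s)^r}{B}\ge\frac{2^{-r}(1-2r/K)}B=\frac{2^{-r-1}}B .$$
Therefore $\mathbb E\,N_Z(t)\ge N_\tau(t)/(4B)$ for all $t$.

Number the items of $X$ in non-increasing order of size. Delete item $i$ if $i\le2^{-r/2}k^d$, where $k$ is its order, and keep the original numbering. Each order loses weight at most $2^{-r/2}$. The total loss is at most $K_{j+1}2^{-K/8}\le1/K_{j+1}$.

Consider a surviving item with number $i$, size $t$ and order $k$. We have $i>2^{-r/2}k^d\ge2^{d+1}$ and $i\le N_X(t)$. By (6) and (G),
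$$16i\le N_\tau(t)/B\le k^d .$$
In particular, $\mathbb E\,N_Z(t)\ge4i$. At most $2^{-r}k^d$ points of the grid in (G) lie in the interior of $W$. So $N_Z(t)$ is a sum of independent variables with values in $[0,2^{-r}k^d]$, and its variance is at most $2^{-r}k^d\,\mathbb E\,N_Z(t)$. Chebyshev's inequality gives
$$\Pr[N_Z(t)<2i]\le\frac{4\cdot2^{-r}k^d}{\mathbb E\,N_Z(t)}\le\frac{2^{-r}k^d}{i}<2^{-r/2}.\tag{7}$$

Divide the surviving items into batches according to their order and the value of $\lfloor\log i\rfloor$. Since $2^{-r/2}k^d<i\le k^d$, the number of batches is at most
$$K_{j+1}(r/2+1)=2^{K/64}(K/8+1)<2^{r/2}.$$
By (7), some outcome $Z$ satisfies $N_Z(t)\ge2i$ for the first item of every batch. Any item in that batch has number $i'<2i$ and size at most $t$. It therefore fits in the place of the $i'$-th largest cube of $Z$. These places are distinct for distinct items. □

**Lemma 10** *Any collection of piles with pairwise disjoint intervals fits in one bin.*

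**Proof.** The piles have distinct levels. Apply Lemma 9 to each, and overlay all the packings in the same half-bin $H$. The items deleted so far have total weight at most $\sum_j1/K_{j+1}\le1/K_0$. Now also delete every cube that overlaps a cube of lower level in the overlay. What remains is a packing.

We bound the weight lost in this step. Fix an order $k$ in a pile with interval $[j,\ell]$, and an order $k'$ in a pile of higher level. That level exceeds $\ell$, so $\ell<J$ and
$$k\le K_\ell,\qquad K_\ell^4\le K_{\ell+1}<k'\le d .$$
There are at most $k^d$ cubes of order $k$ in the overlay. By the definition of reach, each has size at most $s=(1-1/K_\ell)/k$.

The cubes of order $k'$ that meet one of them lie in a cube of side $s+2/k'$. They have disjoint interiors, and each has volume more than $(k'+1)^{-d}$. Hence the cubes of order $k'$ that meet a cube of order $k$ have total weight at most
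$$k^d\Big(s+\frac2{k'}\Big)^d\Big(\frac{k'+1}{k'}\Big)^d\le\exp\Big(-\frac d{K_\ell}+\frac{3dK_\ell}{k'}\Big)\le e^{-d/(2K_\ell)}\le e^{-\sqrt{k'}}\le (k')^{-3}.$$
Summing over $k<k'$ and $k'>K_0$ gives at most $1/K_0$.

It remains to pack the deleted items in the other half of the bin. Let $w_k$ be the deleted weight of order $k$, so that $\sum_kw_k\le2/K_0$. A column $[0,1/k]^2\times[0,1]^{d-2}$ holds $k^{d-2}$ items of order $k$, so $\lceil w_kk^2\rceil$ such columns suffice. The square bases of all the columns have total area at most
$$\sum_{k>K_0}(w_k+k^{-2})\le3/K_0<1/8 .$$
Moon and Moser [20] proved that axis-parallel squares can be packed in any square of at least twice their total area. So the bases fit in $[\frac12,1]\times[0,\frac12]$, and the columns avoid the interior of $H$. □

The last lemma bounds the number of colors. It uses a grid count of the same kind as Constraint (2) in [10].

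**Lemma 11** *For every integer $i$, the groups $G$ whose intervals contain $i$ satisfy $\sum_G\mathrm{Opt}(G)\le9\,\mathrm{Opt}(\sigma')+c$.*

**Proof.** At most four of these groups have $\ell=j+3$. Each contributes at most $\mathrm{Opt}(\sigma')$.

For each of the others, $[j+1,\ell-3]$ contains one of the five integers $h\in[i-3,i+1]$. Fix such an $h\ge1$, consider the groups with $j+1\le h\le\ell-3$, and put $F=K_h!$.

An item in these groups has order $k\le K_h$, so $k$ divides $F$. By the minimality of its reach, its slack is less than $1/K_{\ell-1}\le1/K_{h+2}\le1/(F+1)$. Its size therefore exceeds $(F/k)/(F+1)$. Wherever it is placed in a bin, its interior contains at least $(F/k)^d$ of the $F^d$ points of the grid $\frac1{F+1}\{1,\dots,F\}^d$.

It follows that these items have total weight at most 1 in any bin, and at most $\mathrm{Opt}(\sigma')$ altogether. Packing each order separately shows that $\mathrm{Opt}(G)$ is at most the weight of $G$ plus $d$. So each $h$ contributes at most $\mathrm{Opt}(\sigma')+c$. □

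**Theorem 12** *With movable items, the deterministic algorithm Sao, which uses no predictions, is $25000$-competitive in every dimension.*

**Proof.** By Lemma 10, the contents of every bin fit at all times. If $B$ is the last estimate for a group $G$, then $G$ has at most $128B\le256\,\mathrm{Opt}(G)+128|S|$ piles. The intervals have integer endpoints. So, by Lemma 11 and (5), no point lies in the intervals of more than $256\cdot9\cdot3\,\mathrm{Opt}(\sigma)+c$ piles.

The coloring therefore uses at most $20736\,\mathrm{Opt}(\sigma)+c$ bins. The items outside $\sigma'$ use at most $4099\,\mathrm{Opt}(\sigma)+c$ more. □

**Theorem 13** *For every $\varepsilon\in(0,1]$, Rar achieves consistency $2+\varepsilon$ together with*

1. *robustness $O(1/\varepsilon)$ with movable items, for all $d\ge1$;*
2. *robustness $O(d/(\varepsilon\log d))$ with fixed positions, for all $d\ge2$.*

*The implied constants are absolute.*

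**Proof.** Suppose that Safe is $\rho$-competitive. It receives a subsequence of $\sigma$, so $|\mathrm{Safe}|\le\rho\,\mathrm{Opt}(\sigma)+c$ for every prediction. By (1), Rar uses at most $(q+1)|\mathrm{Safe}|+1$ bins. Its robustness is therefore at most $(q+1)\rho\le27\rho/\varepsilon$. Take Safe to be Sao in the first case, and the $O(d/\log d)$-competitive algorithm of [13] in the second. Theorem 6 gives the consistency. □

## 5 Concluding Remarks

Frequency predictions give consistency $2+\varepsilon$ for cubes in every dimension, and no prediction of sublinear size improves the constant 2 uniformly in $d$. For comparison, the lower bound for Harmonic-type algorithms without predictions tends to 3 as $d$ grows [8]. With movable items, a ratio independent of $d$ needs no predictions at all. That result relies on rearrangement in Lemmas 9 and 10, and we do not claim it for fixed positions.

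The proof of Lemma 1 uses only three facts. A bin holds boundedly many items larger than $\delta$, the configurations form a compact set, and a smaller item can replace a larger one. So the same rounding loss holds for balls, and for cubes that may be rotated. Our treatment of tiny items, however, is specific to axis-parallel cubes.

We have not determined the best constant in Theorem 12, or whether the robustness must grow as the consistency approaches 2. It would also be useful to know whether polynomially many fixed classes suffice for consistency $2+\varepsilon$.
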